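# Sharp Thresholds for Universal Inference in Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is misspecified, universal inference can fail to cover the Kullback–Leibler projection. Park, Balakrishnan and Wasserman restore coverage by raising the threshold for the split log-likelihood ratio from $\log(1/\alpha)$ to order $\sqrt n$. We study how far it can be lowered again, for compact models with positive continuous densities. For $\alpha<1/2$, the smallest threshold that is valid for all sampling distributions, sample sizes and pilots in the model lies between $z_\alpha^2/(2\eta_*)$ and $\log(1/\alpha)/\eta_*$, where $\eta_*\in[0,1]$ is the mixability constant of the model. Both bounds are sharp. In particular, universal inference is valid at every level if and only if the model is convex. On finite sample spaces we prove three further results. With a maximum likelihood pilot and an equal split, the critical value of $\eta_*$ for asymptotic validity at small $\alpha$ is $(\sqrt5-1)/2$. Honest confidence sets with excess divergence $O(1/n)$ exist if and only if $\eta_*>0$, and tempered universal inference then has the optimal constant as $\alpha\to0$. Neyman–Pearson thresholds remain valid at all levels if and only if the model is defined by bounds on ratios of probabilities.

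## 1 Introduction

A statistical model $\mathcal P$ is usually an approximation, so a confidence set should keep its meaning when the sampling distribution $Q$ lies outside $\mathcal P$. For likelihood methods the target is then the Kullback–Leibler (KL) projection
$$\widetilde P\in\arg\min_{P\in\mathcal P}\mathsf{KL}(Q\|P).$$
A set $C$, computed from an i.i.d. sample, is *honest* at level $\alpha$ if $\mathbb P_Q(\widetilde P\in C)\ge1-\alpha$ for every $Q$ and each of its projections.

Universal inference [18] splits the sample into $\mathcal D_0$ and $\mathcal D_1$, computes a pilot $\widehat P_1$ from $\mathcal D_1$, and reports
$$C_t=\Big\{P\in\mathcal P:\ \sum_{i\in\mathcal D_0}\log\frac{\widehat p_1(X_i)}{p(X_i)}\le t\Big\}\tag{1}$$
with $t=\log(1/\alpha)$. This set covers $\widetilde P$ when $Q\in\mathcal P$. It also does so for arbitrary $Q$ when $\mathcal P$ is convex and $\widehat P_1\in\mathcal P$.

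Park, Balakrishnan and Wasserman [8] show that coverage can otherwise fail, even for a model with two Bernoulli distributions. Their robust KL sets use the same statistic with a threshold of order $\sqrt n$. As a result, their bound on the excess divergence of the set contains a term of order $\sqrt{\log(1/\alpha)/n}$. This leaves open which models need a larger threshold, how large it must be, and whether another construction could avoid the cost.

We show that the answers depend on a number $\eta_*\in[0,1]$, Vovk's mixability constant of the model. It equals one exactly when the model is convex. Let $t_*(\alpha)$ be the smallest threshold that makes (1) honest for all sample sizes and all pilots in $\mathcal P$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution. For compact models with positive continuous densities and $\alpha<1/2$, our main result is
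$$\frac{z_\alpha^2}{2\eta_*}\ \le\ t_*(\alpha)\ \le\ \frac{\log(1/\alpha)}{\eta_*}.$$
The upper bound follows from known results, and the lower bound is our contribution. It needs no differentiability and no uniform bound on the likelihood ratios. The ratio of the two bounds tends to one as $\alpha\to0$.

**Example 1.** Let $\mathcal P=\{\mathsf{Bin}(m,\theta):a\le\theta\le b\}$ with $0<a<b<1$. Then $\eta_*=1/m$. For $m=2$ this is the Hardy–Weinberg model, which is not convex. Nevertheless, if $[a,b]$ is a short enough interval around $1/2$, the 95% universal set is honest for every sample size and pilot. The 99% set is not, however short the interval. For $m\ge3$ the 95% set also fails for some sample size and pilot, on every interval.

We then consider three ways in which one might hope to do better: using a good pilot (Section 4), using a different confidence set (Section 5), and calibrating each pair of distributions separately (Section 6). On finite sample spaces we find the limit of each.

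### 1.1 Related Work

The inequality $\mathbb E_Q[p/\widetilde p]\le1$ for convex models is due to Li [6]. Its tempered form, $\mathbb E_Q(p/\widetilde p)^\eta\le1$, is the *central condition*. Van Erven et al. [15] relate it to Vovk's mixability [17], and Proposition 1 below is a version of their results. Tempering is used for misspecified Bayesian inference in [2]. Dey, Martin and Williams [1] show that the central condition suffices for a tempered form of universal inference. We prove a converse: coverage at a single level, for all $Q$, forces the central condition with an explicit and optimal exponent.

Two ideas in our proofs come from online learning. For smooth proper losses on a finite space, van Erven, Reid and Williamson [16] identify the mixability constant with a ratio of curvatures. Lemma 1 is a one-sided version that needs no smoothness. Haussler, Kivinen and Warmuth [3] turn such a curvature into a sharp lower bound on regret by a local normal approximation. The connection between nonconvexity, multiple minimizers and slow rates of estimation is studied in [5, 7].

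The limiting behavior of the split likelihood ratio in regular parametric models is analyzed in [10, 11]. Takatsu and Kuchibhotla [12] bound the size of split-sample confidence sets under curvature conditions. Our results identify the conditions on the model that are necessary when $Q$ is unrestricted.

## 2 Background

We make the following assumption throughout.

**Assumption 1.** The sample space $\mathcal X$ is a separable metric space, and $\lambda$ is a $\sigma$-finite Borel measure that is positive on nonempty open sets. The model $\mathcal P=\{P_\theta:\theta\in\Theta\}$ contains at least two distributions, and $\Theta$ is a compact metric space. The $\lambda$-densities $p_\theta(x)$ are positive and jointly continuous.

On a finite space this says that $\mathcal P$ is a compact subset of the open simplex with at least two points.

We call $\widetilde P\in\mathcal P$ a *projection* of $Q$ if $\mathbb E_Q\log(p/\widetilde p)\in[-\infty,0]$ for every $P\in\mathcal P$. This agrees with the definition in Section 1 when the minimum there is finite. It also applies to discrete $Q$, and every finitely supported $Q$ has a projection. Statements about all $Q$ refer to all distributions that have one. The *excess divergence* of $P$ is
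$$\mathcal E_Q(P)=\mathbb E_Q\log(\widetilde p/p).$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$, and $\Phi$ for the standard normal distribution function.

### 2.1 Universal Inference

We call a threshold $t$ *valid at level $\alpha$* if
$$\mathbb P_Q\Big(\sum_{i=1}^n\log\frac{p(X_i)}{\widetilde p(X_i)}>t\Big)\le\alpha\tag{2}$$
for all $n$, all $Q$, all projections $\widetilde P$ of $Q$, and all $P\in\mathcal P$. By conditioning on $\mathcal D_1$, this is equivalent to honesty of $C_t$ for all sample sizes and all pilots with values in $\mathcal P$. Let $t_*(\alpha)$ be the infimum of the valid thresholds, with $\inf\emptyset=\infty$.

### 2.2 Mixability

For $\eta>0$, the model is *$\eta$-mixable* if for all $P_0,P_1\in\mathcal P$ and $w\in[0,1]$ there is $P\in\mathcal P$ with
$$p(x)^\eta\ge(1-w)\,p_0(x)^\eta+w\,p_1(x)^\eta\qquad\text{for all }x.\tag{3}$$
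Let $\eta_*$ be the supremum of such $\eta$, and put $\eta_*=0$ if there are none.

Power means increase with their exponent, so the model is $\eta$-mixable for $0<\eta<\eta_*$. By compactness it is also $\eta_*$-mixable when $\eta_*>0$. If $\eta>1$, $P_0\ne P_1$ and $w=1/2$, then (3) would give $\int p\,d\lambda>1$. Hence $\eta_*\le1$. If $\eta=1$, both sides of (3) are continuous and integrate to one, so they are equal. Thus $\eta_*=1$ if and only if $\mathcal P$ is convex.

**Example 2.**

1. For the binomial model, $p_\theta(x)^{1/m}$ is concave in $\theta$, so $\eta_*\ge1/m$. Suppose $\eta>1/m$, and apply (3) to $P_a,P_b$ with $w=1/2$. The point $x=m$ requires $\theta>(a+b)/2$, while $x=0$ requires $\theta<(a+b)/2$. Hence $\eta_*=1/m$.
2. For $\{\mathsf N(\theta,1):a\le\theta\le b\}$ we have $\eta_*=0$. With the same choice, letting $x\to\pm\infty$ in (3) forces both $\theta=b$ and $\theta=a$.
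3. Let $0<s<1$ and $p_\theta\propto\{(1-\theta)p_0^s+\theta p_1^s\}^{1/s}$ for $\theta\in[0,1]$. A power mean of order $s$ of two members equals $cp_\theta$ for some $\theta$ and some $c\le1$, so $\eta_*\ge s$. If $p_1/p_0$ takes at least three values, strict concavity of the power mean in this ratio shows that $(P_0+P_1)/2\notin\mathcal P$. In that case $\eta_*<1$.

**Proposition 1** (cf. [15])**.** *If $\mathcal P$ is $\eta$-mixable, then*
$$\mathbb E_Q(p/\widetilde p)^\eta\le1\tag{4}$$
*for all $Q$, all projections $\widetilde P$ of $Q$ and all $P\in\mathcal P$. Conversely, if this holds for all finitely supported $Q$, then $\mathcal P$ is $\eta$-mixable.*

Appendix A gives a proof under Assumption 1.

## 3 Valid Thresholds Under Model Misspecification

### 3.1 A Least Favorable Distribution

A failure of (4) at a given $Q$ may be due to very rare events, and then it need not affect coverage at a fixed level. The next lemma moves the failure to another distribution, where it appears at the scale of the central limit theorem.

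**Lemma 1.** *Suppose that $\mathcal P$ is not $\eta$-mixable. Then there are a finitely supported $Q$, a projection $\widetilde P$ of $Q$, and a function $g$ with $\mathbb E_Qg=0$ and $\|g\|=1$, such that $Q_u=(1+ug)Q$ satisfies*
$$\eta\,\mathcal E_{Q_u}(\widetilde P)\ge\mathsf{KL}(Q_u\|Q)\qquad\text{for all small }u>0.$$
*In particular, for every $h>0$,*
$$\liminf_{n\to\infty}\ n\,\mathcal E_{Q_{h/\sqrt n}}(\widetilde P)\ge\frac{h^2}{2\eta}.\tag{5}$$

*Proof.* By Proposition 1 there are $R_0$ with finite support $A$, a projection $\widetilde P_0$ of $R_0$, and $P'\in\mathcal P$ with $Z=\mathbb E_{R_0}(p'/\widetilde p_0)^\eta>1$. Put
$$R_1=Z^{-1}(p'/\widetilde p_0)^\eta R_0,\qquad R_s=(1-s)R_0+sR_1.$$
For small $\varepsilon>0$, $R_s$ is a distribution with support $A$ for all $s\in[-\varepsilon,1]$. Define the continuous function
$$H(s)=\eta\max_{P\in\mathcal P}\mathbb E_{R_s}\log(p/\widetilde p_0)-\mathsf{KL}(R_s\|R_0).$$
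We have $H(0)=0$. Taking $P=P'$ gives $H(1)\ge\log Z>0$, so in particular $R_1\ne R_0$. Taking $P=\widetilde P_0$ gives $H(-\varepsilon)\ge-O(\varepsilon^2)$.

The chord of $H$ over $[-\varepsilon,1]$ has the value $\{H(-\varepsilon)+\varepsilon H(1)\}/(1+\varepsilon)$ at zero. This is positive for small $\varepsilon$. So $H$ minus its chord attains its minimum at an interior point $s_0$. Writing $c$ for the slope of the chord,
$$H(s)\ge H(s_0)+c(s-s_0)\qquad\text{on }[-\varepsilon,1].$$

Let $Q=R_{s_0}$ and let $\widetilde P$ be any projection of $Q$. The function $s\mapsto\eta\,\mathcal E_{R_s}(\widetilde P)-\mathsf{KL}(R_s\|Q)$ vanishes at $s_0$ and differs from $H$ by an affine function. It is therefore at least $c'(s-s_0)$ for some constant $c'$, and so it is nonnegative on one side of $s_0$. Take $g$ proportional to $\pm(R_1-R_0)/Q$, with the sign of that side. Finally, (5) follows from $\mathsf{KL}(Q_u\|Q)=u^2/2+O(u^3)$. ∎

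We use the lemma together with a standard fact about testing [14, Chapter 15]. Under $Q^n$, the log-likelihood ratio of $Q_{h/\sqrt n}^n$ to $Q^n$ converges to $\mathsf N(-h^2/2,h^2)$. By the Neyman–Pearson lemma, any events $E_n$, possibly randomized, satisfy
$$\mathbb P_Q(E_n)\le\alpha\ \text{ for all }n\quad\Longrightarrow\quad\limsup_n\mathbb P_{Q_{h/\sqrt n}}(E_n)\le\Phi(h-z_\alpha).\tag{6}$$
The right side is less than $1/2$ when $h<z_\alpha$.

### 3.2 The Smallest Valid Threshold

**Theorem 1.** *Under Assumption 1, for every $\alpha\in(0,1/2)$,*
$$\frac{z_\alpha^2}{2\eta_*}\le t_*(\alpha)\le\frac{\log(1/\alpha)}{\eta_*}.$$
*In particular, no finite threshold is valid if $\eta_*=0$. The value of $t_*(\alpha)$ is unchanged if (2) is required only for $Q$ with $\mathsf{KL}(Q\|\widetilde P)<\infty$.*

*Proof.* By (4) and Markov's inequality, the probability in (2) is at most $e^{-\eta_*t}$. This gives the upper bound, for every $\alpha\in(0,1)$.

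For the lower bound, let $\eta>\eta_*$ and suppose that some $t<z_\alpha^2/(2\eta)$ is valid. Choose $h\in(0,z_\alpha)$ with $h^2/(2\eta)>t$. Take $Q,\widetilde P,g$ from Lemma 1, let $P_n$ be a projection of $Q_{h/\sqrt n}$, and put
$$S_n=\sum_{i=1}^n\log\frac{p_n(X_i)}{\widetilde p(X_i)}.$$
By (5), the mean of $S_n$ under $Q_{h/\sqrt n}$ exceeds $t$ for large $n$.

The atoms of $Q_{h/\sqrt n}$ are bounded away from zero, so the standardized summands are uniformly bounded. By the Berry–Esseen theorem, $S_n$ is at least its mean with probability at least $1/2-o(1)$. This is also true if the variance is zero. Hence
$$\liminf_n\mathbb P_{Q_{h/\sqrt n}}(S_n>t)\ge1/2.$$
But validity gives $\mathbb P_Q(S_n>t)\le\alpha$, which contradicts (6). Now let $\eta\downarrow\eta_*$.

The last claim follows by smoothing the atoms of $Q$; see Appendix B.1. ∎

**Corollary 1.** *Under Assumption 1, the universal threshold $\log(1/\alpha)$ is valid at every level if $\mathcal P$ is convex. If $\mathcal P$ is not convex, it is invalid for all sufficiently small $\alpha$.*

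*Proof.* Convex models have $\eta_*=1$. For other models $\eta_*<1$, while $z_\alpha^2/\{2\log(1/\alpha)\}\to1$ as $\alpha\to0$. ∎

Theorem 1 also transfers coverage from one level to all levels. If the 95% universal threshold is valid, then $\eta_*\ge z_{0.05}^2/(2\log20)>0.45$. The likelihood ratio raised to the power $0.45$ then satisfies (4) for every $Q$, and it yields honest sets at every level.

### 3.3 Sharpness

**Proposition 2.** *Fix $m\ge1$ and $\alpha\in(0,1/2)$, and consider the binomial model of Example 1.*

1. *If $[a,b]=[1/2-\varepsilon,1/2+\varepsilon]$, then $t_*(\alpha)\to mz_\alpha^2/2$ as $\varepsilon\to0$.*
2. *If $[a,b]=[\varepsilon,1-\varepsilon]$, then $t_*(\alpha)\to m\log(1/\alpha)$ as $\varepsilon\to0$.*

The proof is in Appendix B.2. Since $\eta_*=1/m$, neither constant in Theorem 1 can be improved at any level. The claims in Example 1 follow from Theorem 1, Proposition 2, and the inequalities
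$$z_{0.05}^2<\log20<\tfrac32z_{0.05}^2,\qquad\log100<z_{0.01}^2.$$

## 4 Maximum Likelihood Pilots

The lower bound in Theorem 1 uses an unfavorable pilot. The maximum likelihood estimator (MLE) rarely takes such a value, and this improves coverage. On a finite sample space, the improvement in the exponent is exactly the golden ratio $\varphi=(1+\sqrt5)/2$, for every model.

**Theorem 2.** *Suppose that $\mathcal X$ has $k<\infty$ points. Let $|\mathcal D_0|=|\mathcal D_1|=n$, and let $\widehat P_1$ be any MLE on $\mathcal D_1$.*

1. *If $\eta_*>0$, then for every $Q$, every projection $\widetilde P$ and every $t>0$,*
$$\limsup_{n\to\infty}\mathbb P_Q(\widetilde P\notin C_t)\le\mathbb P\big(\chi^2_{2k-2}\ge2\varphi\eta_*t\big).$$
2. *For every $\eta>\eta_*$ there are $Q$, a projection $\widetilde P$ and $t_0$ such that, for all $t\ge t_0$,*
$$\liminf_{n\to\infty}\mathbb P_Q(\widetilde P\notin C_t)\ge e^{-\varphi\eta t}.$$

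The proof is in Appendix C. At the universal threshold, the supremum over $Q$ of the limiting miscoverage is therefore $\alpha^{\varphi\eta_*+o(1)}$ as $\alpha\to0$.

If $\eta_*>1/\varphi\approx0.618$, universal inference with this pilot is asymptotically valid at each $Q$ for all small $\alpha$. Example 2(3) gives nonconvex models of this kind. If $\eta_*<1/\varphi$, there is a single $Q$ at which it undercovers for all small $\alpha$. This happens in the Hardy–Weinberg model.

## 5 Size of Honest Confidence Sets

So far we have considered only the set (1) with a fixed threshold. We now allow any honest set, including studentized sets, randomized sets and sets that do not split the sample.

As in [8, Section 6], we measure the size of $C$ by $\sup_{P\in C}\mathcal E_Q(P)$. Let $r_n(\alpha)$ be the infimum of those $r$ for which some set based on $n$ observations is honest at level $\alpha$ and satisfies
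$$\mathbb P_Q\Big(\sup_{P\in C}\mathcal E_Q(P)\le r\Big)\ge\frac12\qquad\text{for all }Q.$$
Both requirements include discrete $Q$.

**Theorem 3.** *Let $\alpha\in(0,1/2)$.*

1. *Under Assumption 1, $\liminf_n n\,r_n(\alpha)\ge z_\alpha^2/(2\eta_*)$.*
2. *If $\mathcal X$ is finite and $\eta_*>0$, then $\limsup_n n\,r_n(\alpha)$ is finite, and*
$$\limsup_n n\,r_n(\alpha)\le(1+o(1))\,\frac{\log(1/\alpha)}{\eta_*}\qquad\text{as }\alpha\to0.$$
*This bound is attained by $C_t$ with $t=\log(1/\alpha)/\eta_*$ and an MLE pilot fitted on a suitably small fraction of the sample.*
3. *Let $\mathcal X$ be finite. If some $Q$ has two projections that differ on its support, then $\liminf_n\sqrt n\,r_n(\alpha)>0$. Otherwise $\sqrt n\,r_n(\alpha)\to0$.*

The proof is in Appendix D. On a finite space, the theorem shows when the $n^{-1/2}$ size bound of [8, Theorem 5] can be improved. Its order is optimal exactly when there are tied projections as in part 3. It can be replaced by $n^{-1}$ exactly when $\eta_*>0$. In that case, dividing the universal threshold by $\eta_*$ gives the best constant among all honest sets as $\alpha\to0$.

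## 6 Neyman–Pearson Thresholds

Park et al. [8, Section 2.2] interpret universal inference as the inversion of tests of $P$ against $\widehat P_1$. They note that each test could be calibrated exactly. Under such a calibration, $t$ in (1) is replaced by
$$t_\alpha(P,\widehat P_1)=\min\Big\{t:\ \mathbb P_P\Big(\sum_{i\in\mathcal D_0}\log\frac{\widehat p_1(X_i)}{p(X_i)}>t\ \Big|\ \mathcal D_1\Big)\le\alpha\Big\}.$$
We call the result the *Neyman–Pearson set*. It makes no allowance for misspecification, yet it is honest for some models.

**Theorem 4.** *Let $\mathcal X$ be finite and fix $n=|\mathcal D_0|\ge1$. The following are equivalent.*

1. *The Neyman–Pearson set is honest for all $\alpha\in(0,1)$ and all pilots with values in $\mathcal P$.*
2. *There are numbers $K(x,y)\in(0,\infty)$ such that $\mathcal P$ consists of all probability vectors satisfying $p(x)\le K(x,y)\,p(y)$ for all $x,y$.*

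*If these conditions fail, there are $P_0,P_1\in\mathcal P$ and $\alpha\in(0,1)$ with the following property. Under $P_1^n$, every set that is honest at level $\alpha$ excludes $P_0$ with probability strictly below the power of the most powerful level-$\alpha$ test of $P_0^n$ against $P_1^n$.*

The proof is in Appendix E. Condition 2 holds, for instance, for the class of probability vectors whose logarithm is $L$-Lipschitz in a given metric, with or without a monotonicity constraint. For such models, $P$ is least favorable, in the sense of Huber and Strassen [4], among all distributions that project onto it. For every other model on a finite space, honesty costs some power even when the model is correct.

## 7 Discussion

We have found the condition on the model under which each calibration of the split likelihood ratio survives misspecification. A threshold that does not grow with $n$ requires mixability. The universal threshold, used at all levels, requires convexity. On finite spaces, exact thresholds require a model defined by ratio constraints.

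Our lower bounds concern honesty over all sampling distributions, and they need not hold if $Q$ is known to be close to the model. We have not treated noncompact models or densities that vanish. Theorem 2 leaves open the boundary case $\eta_*=1/\varphi$. When $\eta_*=0$ and there are no tied projections, Theorem 3 places the optimal size on a finite space strictly between the orders $n^{-1}$ and $n^{-1/2}$, but does not determine it.

## Appendix A. Proofs from Section 2

*Proof of Proposition 1.* Suppose that $\mathcal P$ is $\eta$-mixable, and put $U=(p/\widetilde p)^\eta$. Apply (3) to $\widetilde P$ and $P$. Since $\widetilde P$ is a projection,
$$\mathbb E_Q\log\{1+w(U-1)\}\le0\qquad\text{for }0<w\le1/2.$$
The functions $w^{-1}\log\{1+w(U-1)\}$ are at least $-2\log2$, and they increase to $U-1$ as $w\downarrow0$. Monotone convergence gives (4).

For the converse, fix $f=(1-w)p_0^\eta+wp_1^\eta$, a finite set $A$ and an integer $N\ge1$. Let $D\subset(0,\infty)^A$ be the convex hull of the restrictions to $A$ of the functions $p^\eta$, $P\in\mathcal P$. This set is compact. Let $y$ minimize $\sum_{x\in A}\{f(x)/y(x)\}^N$ over $D$, and let $Q$ be the distribution on $A$ proportional to $(f/y)^N$.

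The first-order condition for $y$ is $\mathbb E_Q[y'/y]\le1$ for all $y'\in D$. In particular, $\mathbb E_Q[\widetilde p^{\,\eta}/y]\le1$ for a projection $\widetilde P$ of $Q$. Averaging (4) gives $\mathbb E_Q[y/\widetilde p^{\,\eta}]\le1$. Since $v+1/v>2$ for positive $v\ne1$, it follows that $\widetilde p^{\,\eta}=y$ on $A$.

Because $f\in D$, the minimum value is at most $|A|$. Hence $\widetilde p^{\,\eta}\ge|A|^{-1/N}f$ on $A$. Letting $N\to\infty$ and using compactness, we see that the closed set $\{\theta:p_\theta^\eta\ge f\text{ on }A\}$ is nonempty. As $A$ varies, these sets have the finite intersection property. Any point in their intersection satisfies (3). ∎

We record a consequence for later use. Suppose that (4) holds and that $T=\log(p/\widetilde p)$ satisfies $|T|\le B$. Since $e^y\ge1+y+e^{-|y|}y^2/2$,
$$\mathcal E_Q(P)=-\mathbb E_QT\ge\tfrac12\eta e^{-\eta B}\|T\|^2.\tag{7}$$

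## Appendix B. Proofs from Section 3

### B.1 The last claim of Theorem 1

Let $t$ satisfy (2) for all $Q$ with finite KL divergence. We first show that it does so for finitely supported $Q$, and then for all $Q$.

*Finitely supported distributions.* Suppose that (2) fails for $Q=\sum_jq_j\delta_{x_j}$, a projection $\widetilde P$, and some $P$ and $n$. Then it fails for every other projection $\widetilde P'$ of $Q$, for some pilot and sample size. Indeed, if $\widetilde p'=\widetilde p$ on the support, the same $P$ and $n$ work. Otherwise $\log(\widetilde p/\widetilde p')$ has mean zero and positive variance. With the pilot $\widetilde P$, the probability in (2) then tends to $1/2>\alpha$.

Choose Borel sets $U_{j,l}$ within distance $1/l$ of $x_j$, with $0<\lambda(U_{j,l})<\infty$. Form $Q_l$ by spreading the mass $q_j$ over $U_{j,l}$ in proportion to $\lambda$. Assumption 1 gives
$$\sup_\theta\ \sup_{x\in U_{j,l}}|\log p_\theta(x)-\log p_\theta(x_j)|\to0.$$
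So for large $l$, $Q_l$ has finite KL divergence from the model and has a projection $P_{\theta_l}$. Along a subsequence $\theta_l\to\theta'$, and $P_{\theta'}$ is a projection of $Q$.

Fix a pilot and sample size for which (2) fails at $(Q,P_{\theta'})$. The event in (2) consists of finitely many outcomes, and the inequality is strict on each. Couple each draw from $Q_l$ with the atom it replaces. The log-likelihood ratios converge uniformly, so (2) fails at $(Q_l,P_{\theta_l})$ for large $l$ in the subsequence. This is a contradiction.

*General distributions.* The proof of the lower bound in Theorem 1 uses only finitely supported $Q$, so we now know that $\eta=\eta_*>0$. Let $Q$ have a projection $\widetilde P$, and fix $P$ and $n$.

By the Lindelöf property and Assumption 1, there are Borel sets $V_l\uparrow\mathcal X$ on each of which $|\log p_\theta(x)|$ is bounded uniformly in $\theta$ and $x$. We approximate $Q$ by restricting to $V_l$ and then discretizing.

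Let $Q_l=Q(\cdot\mid V_l)$, with projection $\widetilde P_l$, and put $Y_l=(\widetilde p_l/\widetilde p)^\eta$. Applying (4) at $Q$ and at $Q_l$ gives
$$\mathbb E_{Q_l}(Y_l+Y_l^{-1}-2)\le Q(V_l)^{-1}-1\to0.$$
Thus $\widetilde p_l/\widetilde p\to1$ in $Q$-probability. Since the event in (2) is defined by a strict inequality, a failure of (2) at $Q$ implies a failure at some $Q_l$. We may therefore assume that the log-densities are bounded on a set of $Q$-measure one.

Let $\widehat Q_N$ be the empirical distribution of $N$ draws from $Q$, with projection $P_{\theta_N}$. By the uniform law of large numbers [14, Example 19.8], we can choose a realization for which $\widehat Q_N\to Q$ weakly and, along a subsequence, $\theta_N\to\theta'$ with $P_{\theta'}$ a projection of $Q$. By (7), $p_{\theta'}=\widetilde p$ almost surely under $Q$. By joint continuity, the law of $\sum_{i\le n}\log(p/p_{\theta_N})(X_i)$ under $\widehat Q_N^n$ converges weakly to the law of the sum in (2). The bound (2) holds for each $\widehat Q_N$, so the portmanteau theorem gives it for $Q$. ∎

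### B.2 Proof of Proposition 2

*Part 1.* Let $\eta=1/m$. The log-likelihood ratios are bounded by a number $B$ that tends to zero with $\varepsilon$. Fix $t>z_\alpha^2/(2\eta)$ and put $\eta'=\eta e^{-\eta B}$.

For any $Q,\widetilde P,P$ and $n$, let $S$ be the sum in (2) and let $v$ be its variance. By (7), $\mathbb ES\le-\eta'v/2$. If $v\le\alpha t^2$, Chebyshev's inequality gives $\mathbb P(S>t)\le\alpha$. Otherwise we use
$$\frac{t-\mathbb ES}{\sqrt v}\ge\frac{t+\eta'v/2}{\sqrt v}\ge\sqrt{2\eta't}.$$
The centered summands are bounded by $2B$, so the Berry–Esseen theorem gives
$$\mathbb P(S>t)\le1-\Phi\big(\sqrt{2\eta't}\big)+\frac{2B}{t\sqrt\alpha}.$$
This bound does not depend on $Q,\widetilde P,P$ or $n$, and it is below $\alpha$ for small $\varepsilon$. Hence $t$ is valid for small $\varepsilon$. Theorem 1 gives the matching lower bound.

*Part 2.* Let $\varepsilon<\alpha<\theta<1-\varepsilon$, and let $Q$ put mass $\theta$ at $m$ and mass $1-\theta$ at $0$. Its projection is $P_\theta$. Take $n=1$ and $P=P_{1-\varepsilon}$. With probability $\theta>\alpha$, the log-likelihood ratio equals $m\log\{(1-\varepsilon)/\theta\}$. Letting $\theta\downarrow\alpha$ gives $t_*(\alpha)\ge m\log\{(1-\varepsilon)/\alpha\}$. Theorem 1 gives the matching upper bound. ∎

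## Appendix C. Proofs from Section 4

Fix $Q$ and a projection $\widetilde P$, and regard all functions as defined on the support $A$ of $Q$.

**Lemma 2.** *Suppose that $\eta_*>0$. Let $P'$ be a projection of the distribution $(1+\xi/\sqrt n)Q$, where $\mathbb E_Q\xi=0$, and put $G=\eta_*\sqrt n\log(p'/\widetilde p)$. Then, uniformly over $\xi$ in any bounded set,*
$$\|G\|\le\|\xi\|+o(1),\qquad\sqrt n\,\mathbb E_QG\le-\tfrac12\|G\|^2+o(1).$$

*Proof.* Put $y=G/\sqrt n$, which is uniformly bounded by compactness. Applying (4) at both distributions gives $\mathbb E_Qe^y\le1$ and $\mathbb E_Q[(1+\xi/\sqrt n)e^{-y}]\le1$. Adding these,
$$\|y\|^2\le\mathbb E_Q(e^y+e^{-y}-2)\le\frac{\langle\xi,1-e^{-y}\rangle}{\sqrt n}\le\frac{e^{\|y\|_\infty}\|\xi\|\,\|y\|}{\sqrt n}.$$
Thus $\|G\|\le e^{\|y\|_\infty}\|\xi\|$. Since $A$ is finite, $\|y\|_\infty=O(n^{-1/2})$, and the first claim follows. Expanding $\mathbb E_Qe^y\le1$ to second order gives the second. ∎

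*Proof of Theorem 2.* Write the empirical distribution of $\mathcal D_j$ as $(1+\xi_j/\sqrt n)Q$. The vectors $\xi_0$ and $\xi_1$ are independent. Each converges in law to a standard Gaussian vector in the space of mean-zero functions in $L^2(Q)$, which has dimension $|A|-1$.

Let $T=\log(\widehat p_1/\widetilde p)$, and let $S$ and $\Lambda$ be the sums of $T$ over $\mathcal D_0$ and $\mathcal D_1$. Then
$$S=n\mathbb E_QT+\sqrt n\langle T,\xi_0\rangle=\Lambda+\sqrt n\langle T,\xi_0-\xi_1\rangle,\tag{8}$$
and $\widetilde P\notin C_t$ exactly when $S>t$. The MLE is a projection of the empirical distribution. So when $\eta_*>0$, Lemma 2 applies to $G=\eta_*\sqrt n\,T$ with $\xi=\xi_1$.

*Part 1.* Since $\varphi-1=1/\varphi$, we have $ab-a^2/2\le(a^2+b^2)/(2\varphi)$ for all real $a,b$. By (8) and Lemma 2,
$$\eta_*S\le\|G\|\,\|\xi_0\|-\tfrac12\|G\|^2+o_P(1)\le\frac{\|\xi_0\|^2+\|\xi_1\|^2}{2\varphi}+o_P(1).$$
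The numerator converges in law to $\chi^2_{2|A|-2}$, and $|A|\le k$.

*Part 2 when $\eta_*>0$.* Fix a small $\delta>0$, and take $Q,\widetilde P,g$ from Lemma 1 with exponent $\eta_*/(1-\delta^2)$. For $h>0$ consider the event
$$E=\{\|\xi_1-hg\|<1,\ \|\xi_0-\varphi hg\|<1\}.$$
Its limiting probability is at least $\exp\{-(1+\varphi^2)h^2/2-O(h)\}$ as $h\to\infty$.

Let $P_n$ be a projection of $Q_{h/\sqrt n}$ and put $T'=\log(p_n/\widetilde p)$. Because $\widehat P_1$ maximizes the likelihood on $\mathcal D_1$,
$$\Lambda\ge n\,\mathcal E_{Q_{h/\sqrt n}}(\widetilde P)+\sqrt n\langle T',\xi_1-hg\rangle.\tag{9}$$
Lemma 2 gives $\eta_*\sqrt n\|T'\|\le h+o(1)$. Together with (5), this shows that on $E$,
$$\eta_*\Lambda\ge\tfrac12(1-\delta^2)h^2-h-o(1).$$
In the other direction, Lemma 2 gives
$$\eta_*\Lambda\le\langle G,\xi_1\rangle-\tfrac12\|G\|^2+o(1)=\tfrac12\|\xi_1\|^2-\tfrac12\|G-\xi_1\|^2+o(1).$$
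Hence $\|G-\xi_1\|^2\le\delta^2h^2+4h+1+o(1)$ on $E$. For large $h$, and then large $n$, this gives $\|G-hg\|\le2\delta h$. By (8), on $E$,
$$\eta_*S\ge\tfrac12(1-\delta^2)h^2+(\varphi-1)(1-2\delta)h^2-O(h)>\big(\varphi-\tfrac12-2\delta\big)h^2.$$
Choose $h$ so that the last expression equals $\eta_*t$. Since $(1+\varphi^2)/2=\varphi(\varphi-\tfrac12)$,
$$\liminf_n\mathbb P_Q(S>t)\ge\exp\Big\{-\varphi\eta_*t\,\frac{\varphi-\frac12}{\varphi-\frac12-2\delta}-O(\sqrt t)\Big\}.$$
For small $\delta$ and large $t$, this is at least $e^{-\varphi\eta t}$.

*Part 2 when $\eta_*=0$.* Take $Q,\widetilde P,g$ from Lemma 1 with exponent $\eta/2$. Put $h^2=\eta t+1$ and define $T'$ as above. By (5), (8) and (9), for large $n$ we have $S>t$ whenever the following two conditions hold:
$$\|\xi_1-hg\|<1\ \text{ and }\ \langle T',\xi_1-hg\rangle\ge0;\qquad\|\xi_0-\xi_1\|<1\ \text{ and }\ \langle T,\xi_0-\xi_1\rangle\ge0.$$
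The first condition holds on a half-ball of values of $\xi_1$. Given $\mathcal D_1$ satisfying it, the second holds on a half-ball of values of $\xi_0$. Each half-ball has radius one and lies within distance $h+2$ of the origin. Its Gaussian measure is therefore at least $c\,e^{-(h+2)^2/2}$, where $c>0$ depends only on $|A|$.

Weak convergence to a nondegenerate Gaussian law in finite dimension is uniform over convex sets [9]. Hence
$$\liminf_n\mathbb P_Q(S>t)\ge c^2e^{-(h+2)^2}=e^{-\eta t-O(\sqrt t)},$$
which is at least $e^{-\varphi\eta t}$ for large $t$. ∎

## Appendix D. Proofs from Section 5

*Proof of Theorem 3, part 1.* Let $\eta>\eta_*$ and $0<h<z_\alpha$, and take $Q,\widetilde P,g$ from Lemma 1. For any sequence of honest sets, apply (6) to the events $\{\widetilde P\notin C\}$. For large $n$, the set contains $\widetilde P$ with probability greater than $1/2$ under $Q_{h/\sqrt n}$. On this event its size is at least $\mathcal E_{Q_{h/\sqrt n}}(\widetilde P)$. By (5), $\liminf_n n\,r_n(\alpha)\ge h^2/(2\eta)$. Let $h\uparrow z_\alpha$ and $\eta\downarrow\eta_*$.

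For the remaining parts, let $k=|\mathcal X|$ and let $B$ bound the log-likelihood ratios. Put $T_P=\log(p/\widetilde p)$. Let $\widehat Q_j$ be the empirical distribution of the $n_j$ observations in $\mathcal D_j$, and let $W_j=\|d\widehat Q_j/dQ-1\|$. Then
$$\mathbb EW_j^2\le k/n_j,\qquad\big|\mathbb E_{\widehat Q_j}T_P+\mathcal E_Q(P)\big|\le W_j\|T_P\|\quad\text{for all }P.\tag{10}$$
The MLE satisfies $\mathbb E_{\widehat Q_1}T_{\widehat P_1}\ge0$. So (10) gives, for every $P\in C_t$,
$$\mathcal E_Q(\widehat P_1)\le W_1\|T_{\widehat P_1}\|,\qquad\mathcal E_Q(P)\le\frac t{n_0}+\mathcal E_Q(\widehat P_1)+W_0\big(\|T_P\|+\|T_{\widehat P_1}\|\big).\tag{11}$$

*Part 2.* With $t=\log(1/\alpha)/\eta_*$, the set $C_t$ is honest. By (7), $c\|T_P\|^2\le\mathcal E_Q(P)$ with $c=\eta_*e^{-\eta_*B}/2$. Hence $\mathcal E_Q(\widehat P_1)\le W_1^2/c$. Also, for $\delta\in(0,1)$,
$$W_0\|T_P\|\le\delta\,\mathcal E_Q(P)+\frac{W_0^2}{4c\delta}.$$
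Substituting in (11),
$$(1-\delta)\sup_{P\in C_t}\mathcal E_Q(P)\le\frac t{n_0}+\frac{2W_1^2}c+\frac{W_0^2}{2c\delta}.$$
Take $n_1=\lceil\delta n\rceil$. By (10) and Markov's inequality, the last two terms sum to at most $M/n$ with probability at least $1/2$. Here $M$ depends only on $k,c$ and $\delta$. Therefore
$$\limsup_n n\,r_n(\alpha)\le\frac{\log(1/\alpha)}{(1-\delta)^2\eta_*}+\frac M{1-\delta}.$$
Divide by $\log(1/\alpha)$, let $\alpha\to0$, and then let $\delta\to0$.

*Part 3.* Suppose that $\widetilde P$ and $P$ are projections of $Q$ that differ on its support. Then $\mathbb E_QT_P=0$ and $\sigma=\|T_P\|>0$. With $g=T_P/\sigma$ we have $\mathcal E_{Q_u}(\widetilde P)\ge u\sigma$. The argument of part 1 gives $\liminf_n\sqrt n\,r_n(\alpha)\ge z_\alpha\sigma$.

Now suppose that there is no such pair. The set of triples $(Q,\widetilde P,P)$ with $\widetilde P$ a projection of $Q$ is compact. On it, $\mathcal E_Q(P)$ and $\|T_P\|$ are continuous, and the second vanishes whenever the first does. So for every $\varepsilon>0$ there is $L$ such that
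$$\|T_P\|\le\varepsilon+L\,\mathcal E_Q(P)\qquad\text{for all such triples}.\tag{12}$$
Use an equal split and the threshold $t=\varepsilon\sqrt{n_0/\alpha}$. By Chebyshev's inequality, for each fixed $P$, with probability at least $1-\alpha$,
$$\mathbb E_{\widehat Q_0}T_P\le-\mathcal E_Q(P)+\frac{\|T_P\|}{\sqrt{\alpha n_0}}.$$
By (12), the right side is at most $t/n_0$ once $\alpha n_0\ge L^2$. Thus $C_t$ is honest for large $n$.

With probability at least $1/2$, we have $W_j\le2\sqrt{k/n_j}$ for both $j$. For large $n$ this implies $LW_j\le1/2$. Then (11) and (12) give $\mathcal E_Q(\widehat P_1)\le2\varepsilon W_1$ and
$$\sup_{P\in C_t}\mathcal E_Q(P)\le\frac{2t}{n_0}+6\varepsilon W_1+4\varepsilon W_0\le\frac{M'\varepsilon}{\sqrt n},$$
where $M'$ depends only on $k$ and $\alpha$. Since $\varepsilon$ is arbitrary, $\sqrt n\,r_n(\alpha)\to0$. ∎

## Appendix E. Proofs from Section 6

*Proof of Theorem 4.* Write $S=\sum_{i=1}^n\log(p/\widetilde p)(X_i)$. Condition 1 is equivalent to
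$$\mathbb P_Q(S>t)\le\mathbb P_{\widetilde P}(S>t)\qquad\text{for all }t,\ Q,\ \widetilde P,\ P.\tag{13}$$
Clearly (13) implies condition 1. For the reverse implication, take $\alpha$ equal to the right side. The cases $\alpha\in\{0,1\}$ are trivial because $\widetilde p$ is positive. Let $\mathcal K=\{cp:c>0,\ P\in\mathcal P\}$.

*Condition 2 implies condition 1.* Under condition 2, $\mathcal K$ is closed under pointwise maxima and minima. Fix $c>0$ and let $A=\{p>c\widetilde p\}$. For small $u>0$,
$$\widetilde p\,(1+u\mathbf 1_A)=\max\big\{\widetilde p,\ \min\{(1+u)\widetilde p,\ p/c\}\big\}\in\mathcal K.$$
Comparing the normalization of this function with the projection $\widetilde P$ gives
$$Q(A)\log(1+u)\le\log\{1+u\widetilde P(A)\}.$$
Letting $u\downarrow0$, we obtain $Q(A)\le\widetilde P(A)$. So $\log(p/\widetilde p)$ is stochastically smaller under $Q$ than under $\widetilde P$. This order is preserved by independent sums, which proves (13).

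*Condition 1 implies condition 2.* Take expectations of $e^{sS}$ using (13), and then take $n$th roots. For every $s\ne0$ this gives
$$s\,\big\{\mathbb E_Q(p/\widetilde p)^s-\mathbb E_{\widetilde P}(p/\widetilde p)^s\big\}\le0.\tag{14}$$
Given $f_0,f_1\in\mathcal K$, let $Q$ have probabilities $q\propto(f_0^s+f_1^s)^{1/s}$. Let $\widetilde P$ be a projection of $Q$ and put $V=q/\widetilde p$. The function $V^s$ is a positive combination of two functions of the form $(p/\widetilde p)^s$. Hence (14) gives
$$s\operatorname{Cov}_{\widetilde P}(V,V^s)\le0.$$
Since $v\mapsto sv^s$ is strictly increasing, $V$ must be constant. Thus $Q=\widetilde P\in\mathcal P$. Letting $s\to\pm\infty$ and using compactness, we find that $\mathcal K$ is closed under maxima and minima.

The rest is the usual representation of a sublattice by pairwise constraints (cf. [13]). Put $K(x,y)=\max_{P\in\mathcal P}p(x)/p(y)$. Every member of $\mathcal P$ satisfies the resulting constraints. Conversely, let $q$ be a probability vector that satisfies them; it is then positive. For each $x,y$ choose $f_{x,y}\in\mathcal K$ with
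$$f_{x,y}(y)=q(y),\qquad f_{x,y}(x)=K(x,y)\,q(y)\ge q(x).$$
The function $\max_xf_{x,y}$ is at least $q$ everywhere and equals $q$ at $y$. Therefore $q=\min_y\max_xf_{x,y}\in\mathcal K$, so $q$ belongs to the model.

*The loss of power.* If the conditions fail, then (13) fails for some $t,Q,\widetilde P,P$. Put $P_0=\widetilde P$, $P_1=P$ and $\alpha=\mathbb P_{P_0}(S>t)$, which lies in $(0,1)$. The test $\mathbf 1\{S>t\}$ is most powerful at level $\alpha$. It is the only such test, because any most powerful test must reject on $\{S>t\}$, and this already uses the whole level.

For an honest set, the test that rejects when $P_0\notin C$ has level $\alpha$ under both $P_0$ and $Q$. Since $\mathbb P_Q(S>t)>\alpha$, it differs from $\mathbf 1\{S>t\}$. Its power against $P_1$ is therefore strictly smaller. ∎
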